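# Unspecified Attribute Values Make Shallow Decision Trees Learnable Under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PAC version of the UAV model of Goldman, Kwek and Scott. In this model an example with unspecified attributes is labeled "+" or "−" if all of its completions have that label, and "?" otherwise. We draw the attribute values from an arbitrary unknown distribution and leave the $i$th attribute unspecified, independently, with probability $p_i$. The rates $p_i$ are chosen by an adversary and then randomly perturbed by an arbitrarily small constant. Neither the target nor the distribution of the values is perturbed.

We show that decision trees of depth $d$ are learnable in time $\mathrm{poly}(n,2^d,1/\epsilon,1/\delta)$ from such random examples together with unlabeled total examples. The algorithm makes no queries and needs no evaluation oracle. It learns both the three-valued labeling and the underlying boolean function. Thus trees of logarithmic depth become learnable in polynomial time under every distribution, which is impossible with ordinary examples under a standard cryptographic assumption. Under the uniform distribution no total examples are needed. There we learn all polynomial-size decision trees in polynomial time and, with rates of order $1/\log n$, all polynomial-size DNF formulas in time $n^{O(\log\log n)}$. We also show that, under the same cryptographic assumption, the distribution-free result extends neither to deep trees nor to DNF formulas of logarithmic width.

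**Keywords:** Unspecified or missing attributes, PAC learning, random examples, decision trees, DNF formulas, smoothed analysis

## 1 INTRODUCTION

Missing attribute values are usually treated as a handicap that a learning algorithm must tolerate. Consider, however, an archive of medical files, each reviewed by a specialist who follows a fixed decision procedure. Most of the files lack some test results, for reasons that have nothing to do with the patient. When the available results settle the diagnosis, the specialist has recorded it. Otherwise the file is marked inconclusive. The specialist can no longer be consulted, and we would like to recover the procedure from the archive. The inconclusive files are informative, because they show which tests the specialist could not do without.

Three features of this scenario matter here. The learner is passive, and sees only independent random examples. The test results may be correlated in any way. Finally, each test goes missing at its own rate, and there is no reason to expect these rates to satisfy any exact algebraic relation.

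The labels above are those of the *UAV model* (for unspecified attribute values) of Goldman, Kwek and Scott [13]. They defined an exact version and a PAC version of the model, and their algorithms for decision trees and DNF formulas use membership queries. In this paper we show that, in the scenario above, the unspecified attributes can take the place of the queries.

Our main result (Theorem 8) is that decision trees of depth $d$ are learnable from random UAV examples in time polynomial in $n$ and $2^d$, under *every* distribution of the attribute values. The learner also uses unlabeled examples with no missing values. It succeeds with high probability over a small perturbation of the rates at which the attributes are missing. It predicts the labels "+", "−" and "?", and it also meets the standard PAC criterion on total examples. With ordinary random examples the best known running time is $n^{O(d)}$, and polynomial time is impossible for $d=\log n$ if learning with errors is subexponentially hard [27].

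The result follows from a theorem about DNF formulas (Theorem 3). For an $s$-term DNF formula of width $w$, the set of examples labeled "−" is learnable in time polynomial in $n$, $s$ and $2^w$ under every distribution. We derive two further results from this theorem. Decision trees of polynomial size and any depth are learnable in polynomial time under every distribution that makes long conjunctions exponentially unlikely (Theorem 9). Under the uniform distribution, polynomial-size DNF formulas are learnable in time $n^{O(\log\log n)}$ when about a $1/\log n$ fraction of the values is missing (Theorem 10). From ordinary uniform examples the best known bound for both classes is $n^{O(\log n)}$.

We briefly describe the method. A lemma of Kalai and Teng [19] lets us use the perturbed rates to find the important correlations between the label and the *set of missing attributes*. The label also depends on the attribute *values*, and about these the lemma says nothing. Our main observation is that the learner can find out which values to examine by analyzing its own hypothesis, which it can query freely. Suppose that the hypothesis wrongly predicts "−" on examples consistent with a term $T$. Erasing attributes preserves consistency with $T$. So we may erase the attributes of $T$ on which the wrong prediction does not depend, and the prediction remains wrong. The attributes that are left show up in the Fourier expansion of the hypothesis. Once we condition on their values, the error is a correlation with missing attributes alone, and such correlations can be found.

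## 2 OUR LEARNING MODEL

Examples are elements of $\{0,1,*\}^n$, where "$*$" marks an unspecified attribute. An example without a "$*$" is *total*. A *completion* of $\sigma$ is a total example that agrees with $\sigma$ on its specified attributes. As in [13], we extend a boolean function $f$ by setting $f(\sigma)=+$ if every completion of $\sigma$ is positive, $f(\sigma)=-$ if every completion is negative, and $f(\sigma)=\,?$ otherwise.

A *term* is a conjunction of literals on distinct variables, and its *width* is the number of its literals. We say that $\sigma$ is *consistent* with a term if some completion of $\sigma$ satisfies it. Hence a DNF formula labels $\sigma$ negative exactly when $\sigma$ is consistent with none of its terms. The *size* of a decision tree is its number of leaves. We assume that no variable is repeated on a path.

A *mask* is a vector $m\in\{0,1\}^n$. For a total example $x$, we write $x^m$ for the result of replacing $x_i$ by "$*$" whenever $m_i=1$. Given *rates* $p=(p_1,\dots,p_n)$, a random mask has independent bits with $\Pr[m_i=1]=p_i$. For a distribution $\mathcal D$ on $\{0,1\}^n$, let $\mathcal D_p$ be the distribution of $x^m$, where $x\sim\mathcal D$ and $m$ are independent. The learner has two sources of examples.

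**UAV-EX** returns $(\sigma,f(\sigma))$ for $\sigma\sim\mathcal D_p$.

**TOTAL-EX** returns an *unlabeled* $x\sim\mathcal D$.

The second source is unnecessary when the learner can sample $\mathcal D$ itself, as it can for the uniform distribution.

Let $0<c\le 1/4$. The rates are *$c$-smoothed* if $p_1,\dots,p_n$ are independent random variables, each taking values in $[c,1-c]$ and having density at most $1/c$. For instance, rates drawn uniformly from $[0.10,0.11]$ are $0.01$-smoothed. An adversary first chooses $f$, $\mathcal D$ and the distributions of the rates. Then $p$ is drawn once and is used for all examples. The learner is given $n$, $c$, $\epsilon$, $\delta$ and bounds on the complexity of $f$, but not $\mathcal D$ or $p$. It must succeed with probability at least $1-\delta$ over $p$, the examples and its own coins.

We consider three goals.

* The learner *learns the UAV labels* if it outputs a ternary hypothesis $G$ with $\Pr_{\sigma\sim\mathcal D_p}[G(\sigma)\ne f(\sigma)]\le\epsilon$.
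* It *recognizes the negative (or positive) examples* if it predicts whether $f(\sigma)=-$ (or whether $f(\sigma)=+$) with error at most $\epsilon$ under $\mathcal D_p$.
* It *learns $f$ on total examples* if it outputs a boolean hypothesis $H$ with $\Pr_{x\sim\mathcal D}[H(x)\ne f(x)]\le\epsilon$.

Our hypotheses are deterministic programs, and our time bounds include the time to evaluate them.

This setting is the UAV PAC model of [13] for a particular family of distributions. Suppose that labeled examples come from the single distribution $\frac12\mathcal D+\frac12\mathcal D_p$. Its total examples are distributed according to $\mathcal D$. To obtain $\mathcal D_p$, we take a total example with probability $\prod_i(1-p_i)$ and a non-total example otherwise. The rates can be estimated from the examples, so both sources can be simulated up to any inverse-polynomial statistical error.

## 3 RELATED WORK

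Valiant [26] allowed unspecified attributes in his original definition of learning. Goldman, Kwek and Scott [13] introduced the three-valued model and showed how to transfer exact learning algorithms to it. Applied to Bshouty's algorithm [6], their simulation learns decision trees using membership queries, equivalence queries and an oracle that evaluates the hypothesis on partial examples. They also learn DNF formulas with queries in a representation-dependent variant called the RUAV model. Birkendorf, Klasner, Kuhlmann and Simon [4] and Bshouty and Wilson [8] continued the study of the exact model.

From ordinary random examples, Ehrenfeucht and Haussler [11] learn decision trees of size $s$ in time $n^{O(\log s)}$. Verbeurgt [28] obtains a quasi-polynomial bound for DNF formulas under the uniform distribution. For targets of polynomial size, statistical query algorithms need time $n^{\Omega(\log n)}$ even under that distribution [5]. Applebaum, Barak and Wigderson [1] gave cryptographic evidence that functions of $\log n$ variables are hard to learn. Vardi [27] recently showed that they are not PAC learnable in polynomial time if, for some $b\in(1/2,1)$, learning with errors (LWE) in dimension $k$ cannot be solved in time $2^{O(k^b)}$. This is the assumption that we refer to below. With membership queries, DNF formulas are learnable under the uniform distribution in time $n^{O(\log\log n)}$ by Mansour's algorithm [21], and in polynomial time by Jackson's [17].

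Several models hide attributes but supply the label of the underlying total example. These include the models of Ben-David and Dichterman [3], Schuurmans and Greiner [24], Decatur and Gennaro [9] and Michael [22]. When the hiding is independent of the example, such data cannot make learning easier (Observation 1). Greiner, Grove and Kogan [15] show that omissions do help if they are made by a process that knows the target and hides the attributes that are irrelevant to the example at hand. Our masks are independent of both the target and the example.

The model closest to ours is the restriction access model of Dvir, Rao, Wigderson and Yehudayoff [10]. There too the learner sees random partial assignments, but with each one it receives the *simplified tree or formula* that remains. They learn decision trees and DNF formulas from this information. We receive only one of three symbols, stating whether the restricted function is constant and, if so, which constant it is. In return we need perturbed rates and, for arbitrary distributions, a bound on the depth. Another passive model is that of Bshouty, Mossel, O'Donnell and Servedio [7], who learn DNF formulas under the uniform distribution from correlated examples, such as those produced by a random walk.

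The closest work in technique is that of Kalai and Teng [19] and Kalai, Samorodnitsky and Teng [18]. They learn decision trees and DNF formulas under *product* distributions whose biases are perturbed. We take the notion of smoothing from them, and our Lemma 5 is their lemma applied to the rates. Their algorithms do not apply here. Our $\mathcal D$ need not be a product distribution, and even when it is uniform the values remain exactly unbiased.

We use two other known tools. The procedure **HeavySets** is an averaged version of the search of Goldreich and Levin [14] and Kushilevitz and Mansour [20]. The clipped update of the hypothesis is the one used by Trevisan, Tulsiani and Vadhan [25] and by Feldman [12]. The new ingredient is Lemma 4, which shows that a search of the hypothesis and a search of the masks together expose every significant error.

## 4 RELATIONSHIPS WITH THE STANDARD PAC MODEL

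By *ordinary examples* we mean pairs $(x,f(x))$ with $x\sim\mathcal D$. A learner that has ordinary examples can draw its own rates and masks. So any advantage in our model must come from the three-valued labels.

**Observation 1** *If UAV-EX returned $(x^m,f(x))$ in place of $(x^m,f(x^m))$, then every class learnable on total examples in our model would be PAC learnable from ordinary examples, with polynomial overhead.*

The three-valued labels do not always help. The next theorem marks the limits of what we can hope to prove for arbitrary distributions. Under the LWE assumption, each of its three conclusions is false. The proof uses the familiar device of repeating variables (see, for example, [2]).

**Theorem 2** *Let the rates be uniform in $[1/4,3/4]$, and consider learners that must succeed for every $\mathcal D$.*

*(a) If the negative examples of size-$s$ decision trees can be recognized in polynomial time, then DNF formulas are PAC learnable from ordinary examples in polynomial time.*

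*(b) If size-$s$ decision trees can be learned on total examples in polynomial time, then they are PAC learnable from ordinary examples in polynomial time.*

*(c) Suppose that, in time $\mathrm{poly}(n,s,2^w,1/\epsilon,1/\delta)$, one can recognize the positive examples of $s$-term DNF formulas of width $w$, or learn these formulas on total examples. Then they are PAC learnable from ordinary examples within a time bound of the same form.*

**Proof:** Let $g$ be the function for which we have ordinary examples. In each case we map $x$ to a longer example $y(x)$ that contains at most $n+s$ *blocks* of $L$ equal bits, and we define a new target $f$. Call a mask *typical* if every block has both a specified and an unspecified bit. A random mask fails to be typical with probability at most $2(n+s)(3/4)^L$.

*Case (a).* Let $g=T_1\vee\dots\vee T_s$. The example $y(x)$ has a block of copies of each $x_i$ and, for each $j$, a block of *selector* bits equal to 0. The tree $f$ scans the selectors and outputs "−" if all are 0. If the first 1 lies in block $j$, it tests whether all copies of the variables of $T_j$ have the values that $T_j$ requires. This tree has at most $sL(nL+1)+1$ leaves. For a typical mask $m$, the example $y(x)^m$ has the negative completion $y(x)$, and it has a positive completion exactly when $g(x)=+$. So its label is "−" if $g(x)=-$, and "?" otherwise.

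*Case (b).* Let $y(x)$ be $x$ followed by one block $z$ of ones, and let $f(x,z)=g(x)\oplus(z_1\wedge\dots\wedge z_L)$. This function has a tree of size at most $(L+1)s$. Every typical mask gives the label "?", and $f(y(x))$ is the negation of $g(x)$.

*Case (c).* Let $y(x)$ have a block of copies of each $x_i$. Let $f$ be positive if $g$ is positive on the first copies, or if two bits in some block differ. This adds at most $nL^2$ terms of width 2, and $f(y(x))=g(x)$. For a typical mask $m$, the example $y(x)^m$ has completions other than $y(x)$, and all of these are positive. So its label is "+" if $g(x)=+$, and "?" otherwise.

In each case we can compute the label from $g(x)$ whenever the mask is typical. Take $L=C(w+\log(ns/\epsilon\delta))$ for a large constant $C$, with $w=0$ in the first two cases. Run the assumed learner with accuracy and confidence parameters $\epsilon\delta/8$. It draws a number of examples polynomial in $nsL2^w/\epsilon\delta$, so all of its masks are typical except with probability $\epsilon\delta/8$. A hypothesis for total examples predicts $g(x)$ from $y(x)$. A recognizer predicts $g(x)$ from $y(x)^m$, where $m$ is one random mask that we draw and fix. Its expected error is at most $\epsilon\delta/4$, and Markov's inequality completes the proof. □

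Thus we cannot expect to recognize the negative examples of a wide DNF formula, or the positive examples of a narrow one. We now show that the negative examples of a narrow formula can always be recognized.

## 5 RECOGNIZING THE NEGATIVE EXAMPLES OF A DNF FORMULA

Throughout this section $f$ is a DNF formula with at most $s$ terms, and $w\ge1$ is a parameter. A term is *short* if its width is at most $w$, and *long* otherwise. Let $N(\sigma)$ be 1 if $f(\sigma)=-$, and 0 otherwise. Let $\zeta$ be the probability that $\sigma\sim\mathcal D_p$ is consistent with some long term of $f$. In particular, $\zeta=0$ if $f$ has width at most $w$. Expectations without a subscript are over $\sigma=x^m\sim\mathcal D_p$.

**Theorem 3** *For every $\mathcal D$ and all $c$-smoothed rates, the algorithm **LearnNegatives** runs in time $\mathrm{poly}(n,s,c^{-w},1/\epsilon,1/\delta)$ using UAV-EX and TOTAL-EX. With probability at least $1-\delta$ it outputs a function $h:\{0,1,*\}^n\to[0,1]$ such that*
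$$\mathbf E\,|h-N|\le\epsilon+2\zeta .$$

We first describe and analyze the algorithm as if $p$ were known, and we remove this assumption at the end of the section. We use the parameters
$$\eta=\frac{\epsilon}{4s},\qquad \alpha=\eta\Big(\frac c8\Big)^w,\qquad \beta=\frac{\alpha}{2^{w+1}},\qquad \lambda=\Big(\frac{\delta}{4s}\Big)^2\Big(\frac{c}{128}\Big)^w,\qquad \kappa=\frac{\lambda\alpha}{4}.$$
Their reciprocals are all within the time bound of the theorem.

All of our Fourier analysis is over the mask. For $A\subseteq[n]=\{1,\dots,n\}$, put
$$\xi_A(m)=\prod_{i\in A}(m_i-p_i),\qquad v_A=\prod_{i\in A}p_i(1-p_i).$$
An example determines its mask, so we also regard $\xi_A$ as a function of $\sigma$. The functions $\xi_A$ are orthogonal and bounded by 1 in absolute value, and $\mathbf E_m\,\xi_A^2=v_A\in[(c/2)^{|A|},1]$. Therefore every $\varphi:\{0,1\}^n\to[0,1]$ satisfies
$$\varphi=\sum_A\frac{\mathbf E_m[\varphi\,\xi_A]}{v_A}\,\xi_A\qquad\text{and}\qquad\sum_A\big(\mathbf E_m[\varphi\,\xi_A]\big)^2\le1. \tag{1}$$

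For a hypothesis $h$ and a total example $x$, let $\hat h_x(A)=\mathbf E_m[h(x^m)\,\xi_A(m)]$. We call $A$ *heavy for $h$* if
$$|A|\le w\qquad\text{and}\qquad \mathbf E_{x\sim\mathcal D}\big[\hat h_x(A)^2\big]\ge\beta^2.$$
The square is taken before the average over $x$, so different values of $x$ cannot cancel. By the Cauchy–Schwarz inequality, the second condition holds whenever $\mathbf E_x|\hat h_x(A)|\ge\beta$.

For a term $T$, let $C_T(\sigma)$ be the indicator that $\sigma$ is consistent with $T$. For a term $\tau$, let $S_\tau(\sigma)$ be the indicator that all the variables of $\tau$ are specified in $\sigma$ and satisfy $\tau$. Finally, let
$$a_\tau(B)=\mathbf E[N\,S_\tau\,\xi_B].$$
If $T$ has variable set $V$ and $J\subseteq V$, then $T_J$ denotes the conjunction of the literals of $T$ on $J$. On total examples we view terms as functions with values in $\{0,1\}$.

The following lemma is the heart of the argument. It holds for every $p\in[c,1-c]^n$.

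**Lemma 4** *Let $h:\{0,1,*\}^n\to[0,1]$, and let $T$ be a short term of $f$ with variable set $V$. Suppose that $\mathbf E[h\,C_T]\ge\eta$. Then there are disjoint sets $J,B\subseteq V$ such that, with $\tau=T_J$:*

*(i) $J$ is contained in a set that is heavy for $h$;*

*(ii) $\mathbf E[(h-N)\,S_\tau\,\xi_B]\ge\alpha$;*

*(iii) either $B$ is contained in a set that is heavy for $h$, or $|a_\tau(B)|\ge\alpha/2$.*

**Proof:** For a total example $x$ and a set $I\subseteq V$, define
$$u_x(I)=\mathbf E_m\big[h(x^m)\ \big|\ m_i=0\text{ for }i\in I,\ \ m_i=1\text{ for }i\in V\setminus I\big]\ \ge\ 0 .$$
If the specified attributes in $V$ are exactly those in $U$, then $C_T(x^m)=T_U(x)$. So $\mathbf E[h\,C_T]$ is a convex combination of the numbers $\mathbf E_x[T_U(x)\,u_x(U)]$ for $U\subseteq V$. Fix a set $U$ for which this number is at least $\eta$. For $I,K\subseteq U$ put
$$u(I)=\mathbf E_x[T_U(x)\,u_x(I)],\qquad b_x(K)=\sum_{I\subseteq K}(-1)^{|K\setminus I|}u_x(I),\qquad b(K)=\mathbf E_x[T_U(x)\,b_x(K)].$$
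Möbius inversion gives $\sum_{K\subseteq U}b(K)=u(U)\ge\eta$. So we can fix $K\subseteq U$ with $b(K)\ge\eta2^{-w}$. Now $b(K)$ is a signed sum of the nonnegative numbers $u(I)$ with $I\subseteq K$. So we can also fix $J\subseteq K$ with
$$u(J)\ge\eta4^{-w}. \tag{2}$$

We first prove (i). Expand $m\mapsto h(x^m)$ by (1) and average over the bits outside $V$. Writing $[i\in I]$ for the indicator of $i\in I$, we obtain
$$u_x(I)=\sum_{A\subseteq V}\frac{\hat h_x(A)}{v_A}\prod_{i\in A}\big(1-p_i-[i\in I]\big).$$
The alternating sum over $I\subseteq K$ removes every $A$ that does not contain $K$, and leaves
$$b_x(K)=(-1)^{|K|}\sum_{K\subseteq A\subseteq V}\frac{\hat h_x(A)}{v_A}\prod_{i\in A\setminus K}(1-p_i).$$
Hence
$$\eta2^{-w}\le\mathbf E_x|b_x(K)|\le(2/c)^w\sum_{K\subseteq A\subseteq V}\mathbf E_x|\hat h_x(A)| .$$
The sum has at most $2^w$ terms, so one of these sets $A$ has $\mathbf E_x|\hat h_x(A)|\ge\eta(c/8)^w=\alpha\ge\beta$. This set is heavy and contains $J$.

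Next we prove (ii). Let $\tau=T_J$, and let $Z=S_\tau\prod_{i\in V\setminus J}m_i$. An example with $Z=1$ agrees with $T$ on $J$ and is unspecified on the rest of $V$. It is therefore consistent with $T$, and so $NZ=0$. Every setting of the mask on $V$ has probability at least $c^w$. Also $T_J(x)\ge T_U(x)$ and $u_x(J)\ge0$. By (2),
$$\mathbf E[(h-N)Z]=\mathbf E[hZ]\ge c^w\,\mathbf E_x[T_J(x)\,u_x(J)]\ge c^w\,u(J)\ge\eta(c/4)^w .$$
Substituting $m_i=\xi_{\{i\}}+p_i$ writes $Z$ as a combination of the functions $S_\tau\xi_B$ for $B\subseteq V\setminus J$, with coefficients in $[0,1]$. There are at most $2^w$ such sets $B$, so one of them satisfies (ii).

It remains to prove (iii) for this $B$. Suppose that $|a_\tau(B)|<\alpha/2$. Then $\mathbf E[h\,S_\tau\,\xi_B]\ge\alpha/2$ by (ii). We have
$$S_\tau(x^m)=\tau(x)\prod_{i\in J}\big(1-p_i-\xi_{\{i\}}(m)\big),$$
and $B$ is disjoint from $J$. Expanding the product gives
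$$\alpha/2\le\sum_{I\subseteq J}\mathbf E_x|\hat h_x(I\cup B)| .$$
One of these terms is at least $\alpha2^{-w-1}=\beta$. The corresponding set $I\cup B\subseteq V$ is heavy and contains $B$. □

The next lemma is the only place where the rates need to be random. The statement and the proof follow Kalai and Teng [19].

**Lemma 5** *With probability at least $1-\delta/4$ over $c$-smoothed rates, the following holds. For every short term $T$ of $f$ with variable set $V$, every $J\subseteq V$, and all $B'\subseteq B\subseteq V\setminus J$,*
$$|a_{T_J}(B')|\ge\lambda\,|a_{T_J}(B)| .$$

**Proof:** Fix $T$, $J$, $B$ and $B'$, and let $\tau=T_J$. The function $\varphi(m)=\mathbf E_x[N(x^m)S_\tau(x^m)]$ does not depend on $p$. So $\psi(p)=\mathbf E_m\,\varphi(m)$ is a fixed multilinear polynomial in the rates. Write $\partial_A$ for the mixed partial derivative with respect to the rates indexed by $A$. For a single bit, $\mathbf E[\varphi\cdot(m_i-p_i)]=p_i(1-p_i)(\varphi(1)-\varphi(0))$. Applying this to each bit of $A$ gives $a_\tau(A)=v_A\,\partial_A\psi(p)$.

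Fix all rates outside $B\setminus B'$, and let $r=|B\setminus B'|$. Then $Q=\partial_{B'}\psi$ is a multilinear polynomial in the remaining $r$ rates. The coefficient of their product is $z=\partial_B\psi$, which is now a constant. If $z=0$ there is nothing to prove, so assume $z\ne0$.

If a random variable $y$ has density at most $1/c$, then for every real $y_0$,
$$\mathbf E_y\,|y-y_0|^{-1/2}\le\frac1c\int_{-c/2}^{c/2}|t|^{-1/2}\,dt=\sqrt{8/c}.$$
Write $Q=yQ_1+Q_0$, where $y$ is one of the remaining rates. The polynomial $Q_1$ has top coefficient $z$ and is nonzero almost surely. Averaging over $y$ gives $\mathbf E_y|Q|^{-1/2}\le\sqrt{8/c}\,|Q_1|^{-1/2}$. By induction on $r$, the expectation of $|Q|^{-1/2}$ is at most $(8/c)^{r/2}|z|^{-1/2}$. Markov's inequality now gives
$$\Pr\big[\,|Q|<\lambda|z|\,\big]\le\sqrt\lambda\,(8/c)^{w/2}=\frac{\delta}{4s\,4^w}.$$
Since $v_{B'}\ge v_B$, the inequality $|Q|\ge\lambda|z|$ implies the one in the lemma. There are at most $s4^w$ choices of $(T,J,B,B')$, and the union bound completes the proof. □

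Call $p$ *good* if, for all $T,J,B,B'$ as in Lemma 5,
$$|a_{T_J}(B)|\ge\alpha/2\quad\text{implies}\quad|a_{T_J}(B')|\ge\kappa .$$
The conclusion of Lemma 5 implies that $p$ is good with a factor of two to spare. We will use the spare factor when we estimate the rates.

We now describe the two searches (see Figure 1). The procedure **HeavySets** finds the heavy sets of the hypothesis and uses no labels. For $A\subseteq[k]$ it estimates
$$W_k(A)=\mathbf E_x\,\mathbf E_{m_{k+1},\dots,m_n}\Big(\mathbf E_{m_1,\dots,m_k}\big[h(x^m)\,\xi_A(m)\big]\Big)^2 .$$
This is the mean of $h(x^m)\,h(x^{m'})\,\xi_A(m)\,\xi_A(m')$, where $x$ comes from TOTAL-EX and the random masks $m,m'$ are independent on the first $k$ attributes and equal on the others. This is our only use of total examples. The procedure **Grow** estimates the numbers $a_\tau(B)$ using UAV-EX.

```
Family HeavySets(h)

1   L := {∅}
2   for k := 1 to n
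3       L' := the sets A and A ∪ {k}, for A in L, that have size at most w
4       estimate W_k(A) to within β²/4 for each A in L'
5       L := the sets in L' whose estimate is at least 3β²/4
6   return ∅ and all subsets of members of L


Family Grow(τ)

1   L_0 := {∅}
2   for k := 1 to w
3       L' := the sets B ∪ {i}, for B in L_(k-1), where i is
              neither in B nor a variable of τ
4       estimate a_τ(B) to within κ/4 for each B in L'
5       L_k := the sets in L' whose estimate has absolute value at least 3κ/4
6   return L_0 ∪ ... ∪ L_w
```

Figure 1: The procedure **HeavySets** searches the hypothesis. The procedure **Grow** searches the labeled examples that satisfy $\tau$ for correlations with the mask.

**Lemma 6** *Suppose that all estimates have the stated accuracy.*

*(a) **HeavySets**$(h)$ makes $O(n/\beta^2)$ estimates and returns $O(2^w/\beta^2)$ sets. These include every subset of every set that is heavy for $h$.*

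*(b) **Grow**$(\tau)$ makes $O(n/\kappa^2)$ estimates and returns $O(1/\kappa^2)$ sets. These include every set $B$ of size at most $w$, disjoint from the variables of $\tau$, such that $|a_\tau(B')|\ge\kappa$ for all $B'\subseteq B$.*

**Proof:** Applying (1) to the first $k$ bits of the mask gives $\sum_{A\subseteq[k]}W_k(A)\le1$. Every set kept at stage $k$ has $W_k(A)\ge\beta^2/2$, so at most $2/\beta^2$ sets are kept. For any $A\subseteq[n]$,
$$\hat h_x(A)=\mathbf E_{m_{k+1},\dots,m_n}\Big[\xi_{A\setminus[k]}\cdot\mathbf E_{m_1,\dots,m_k}\big[h(x^m)\,\xi_{A\cap[k]}\big]\Big].$$
Since $|\xi_{A\setminus[k]}|\le1$, the Cauchy–Schwarz inequality gives $\mathbf E_x[\hat h_x(A)^2]\le W_k(A\cap[k])$. So if $A$ is heavy, then $A\cap[k]$ is kept at every stage $k$. This proves (a).

For (b), apply (1) to $\varphi(m)=\mathbf E_x[N(x^m)S_\tau(x^m)]$ to get $\sum_Ba_\tau(B)^2\le1$. Every nonempty set that is kept has $|a_\tau(B)|\ge\kappa/2$, so there are at most $4/\kappa^2$ of them over all stages. A set $B$ as in the statement is reached by adding its elements one at a time, because every set along the way is kept. □

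The main algorithm appears in Figure 2. Here $\mathrm{clip}(y)=\min(1,\max(0,y))$. The hypothesis is stored as the list of updates made in Line 9, and it is evaluated on an example by applying these updates in order.

```
Hypothesis LearnNegatives

1   h := 0
2   F := HeavySets(h)
3   for each J in F and each term τ with variable set J
4       F' := F ∪ Grow(τ)
5       for each B in F' that is disjoint from J
6           g := S_τ · ξ_B
7           z := an estimate of E[(h − N)·g] to within α/4
8           if |z| ≥ 3α/4 then
9               h := clip(h − sign(z)·(α/2)·g)
10              goto Line 2
11  return h
```

Figure 2: The algorithm **LearnNegatives**. The heavy sets of the current hypothesis determine which attribute values are examined next.

**Proof of Theorem 3:** Suppose for now that $p$ is known and good, and that all estimates have the stated accuracy.

We first bound the running time. When Line 9 is executed, $\mathrm{sign}(z)\,\mathbf E[(h-N)g]\ge\alpha/2$. We have $|g|\le1$, and clipping cannot move a value away from $N(\sigma)\in\{0,1\}$. So the update decreases $\mathbf E[(h-N)^2]$ by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$. This quantity starts at a value of at most 1, so there are at most $4/\alpha^2$ updates. By Lemma 6, the total number of estimates is at most some $M=\mathrm{poly}(n,s,c^{-w},1/\epsilon,1/\delta)$.

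Each estimate is of the mean of a random variable in $[-1,1]$, and we use fresh examples for each. By Hoeffding's inequality, polynomially many examples suffice to make it accurate except with probability $\delta/(4M)$. We halt the algorithm if it exceeds any of the bounds above. It then always runs within the stated time, and all of its estimates are accurate except with probability $\delta/4$.

We now prove that the output is correct. When Line 11 is reached, every function $g$ examined in the last pass satisfies
$$|\mathbf E[(h-N)g]|<\alpha. \tag{3}$$
The choice $J=B=\emptyset$ is always examined, so $|\mathbf E h-\mathbf E N|<\alpha$.

We claim that $\mathbf E[h\,C_T]<\eta$ for every short term $T$ of $f$. If not, take $J$, $B$ and $\tau$ from Lemma 4. By part (i) and Lemma 6(a), the term $\tau$ is considered in Line 3. If $B$ is contained in a heavy set, then $B\in F$. Otherwise $|a_\tau(B)|\ge\alpha/2$ by part (iii). Since $p$ is good, Lemma 6(b) then shows that **Grow**$(\tau)$ returns $B$. In both cases $S_\tau\xi_B$ is examined, and part (ii) contradicts (3). This proves the claim.

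An example with $N(\sigma)=0$ is consistent with some term of $f$. So $\mathbf E[h(1-N)]\le s\eta+\zeta$, and
$$\mathbf E|h-N|=2\,\mathbf E[h(1-N)]+\mathbf EN-\mathbf Eh\le2s\eta+2\zeta+\alpha. \tag{4}$$

Finally, we remove the assumption that $p$ is known. Let $M'$ bound the number of calls to UAV-EX made above, and let
$$\Delta=\min\Big\{\frac{\lambda\alpha}{24n},\ \frac{\delta}{4nM'}\Big\}.$$
From a separate sample, compute rational estimates $\tilde p\in[c,1-c]^n$ that satisfy $|\tilde p_i-p_i|\le\Delta$ for all $i$, except with probability $\delta/4$. Then run the algorithm with $\tilde p$ in place of $p$.

Suppose that these estimates are accurate and that $p$ satisfies the conclusion of Lemma 5. The two mask distributions are within variation distance $n\Delta$, and each $\xi_B$ changes by at most $n\Delta$ at every point. So the coefficients $\tilde a_\tau(B)$ defined from $\tilde p$ satisfy $|\tilde a_\tau(B)-a_\tau(B)|\le3n\Delta\le\lambda\alpha/8$. Take $\tau=T_J$ and $B'\subseteq B$ as in Lemma 5, with $|\tilde a_\tau(B)|\ge\alpha/2$. Then $|a_\tau(B)|\ge3\alpha/8$, so $|a_\tau(B')|\ge3\lambda\alpha/8$, and so $|\tilde a_\tau(B')|\ge\kappa$. Thus $\tilde p$ is good.

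If the examples came from $\mathcal D_{\tilde p}$, then (4) would hold under $\mathcal D_{\tilde p}$ except with probability $\delta/4$. Using the actual examples increases this probability by at most $nM'\Delta\le\delta/4$. Replacing $\mathcal D_{\tilde p}$ by $\mathcal D_p$ on both sides of (4) costs at most $3n\Delta\le\alpha$. Hence, with probability at least $1-\delta$,
$$\mathbf E|h-N|\le2s\eta+2\alpha+2\zeta\le\epsilon+2\zeta,$$
as desired. □

## 6 LEARNING DECISION TREES FROM RANDOM UAV EXAMPLES

To classify a total example, we mask it several times and ask whether any of the results looks negative. Let $\nu(x)=\Pr_m[f(x^m)=-]$.

**Lemma 7** *Suppose that $\mathbf E|h-N|\le\epsilon'$. Take the masks $m^1,\dots,m^k$ of $k$ fresh examples from UAV-EX. Let $H(x)=-$ if $h(x^{m^j})>1/2$ for some $j$, and let $H(x)=+$ otherwise. Then for every $\gamma>0$, the expected error of $H$ under $\mathcal D$ is at most*
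$$2k\epsilon'+e^{-k\gamma}+\Pr_{x\sim\mathcal D}\big[f(x)=-\text{ and }\nu(x)<\gamma\big].$$

**Proof:** Draw $x\sim\mathcal D$. Each $x^{m^j}$ has distribution $\mathcal D_p$. So rounding $h$ gives the correct value of $N$ on all $k$ of them, except with probability $2k\epsilon'$. Suppose that it does. If $x$ is positive, then no $x^{m^j}$ is negative and $H(x)=+$. If $x$ is negative, then $H$ errs only if no $x^{m^j}$ is negative. When $\nu(x)\ge\gamma$, that event has probability at most $e^{-k\gamma}$. □

We now prove the main result of the paper.

**Theorem 8** *For every decision tree $f$ of depth at most $d$, every distribution $\mathcal D$ and all $c$-smoothed rates, one can learn the UAV labels of $f$, and learn $f$ on total examples, in time $\mathrm{poly}(n,c^{-d},1/\epsilon,1/\delta)$ using only UAV-EX and TOTAL-EX. In particular, for every constant $c$, decision trees of depth $O(\log n)$ are learnable in polynomial time.*

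**Proof:** The positive leaves give a DNF formula for $f$, and the negative leaves give one for its complement. Each has width at most $d$ and at most $2^d\le c^{-d}$ terms. Exchanging "+" and "−" turns examples of $f$ into examples of its complement. Set
$$\theta=\epsilon\delta/9,\qquad\gamma=c^d,\qquad k=\lceil\gamma^{-1}\ln(1/\theta)\rceil,\qquad\epsilon'=\theta/(2k).$$
Apply Theorem 3 to both formulas, with $w=d$, accuracy $\epsilon'$ and confidence parameter $\delta/3$. Here $\zeta=0$. Except with probability $2\delta/3$, we obtain functions $h^-$ and $h^+$ that approximate the indicators of the labels "−" and "+", each with expected absolute error at most $\epsilon'$.

Let $G(\sigma)=-$ if $h^-(\sigma)>1/2$. Otherwise, let $G(\sigma)=+$ if $h^+(\sigma)>1/2$, and let $G(\sigma)=\,?$ if not. Then $G$ is correct whenever both functions round correctly, so its error is at most $4\epsilon'\le\epsilon$.

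Build $H$ from $h^-$ as in Lemma 7. If $x$ is negative and every attribute on its path is specified, then $f(x^m)=-$. So $\nu(x)\ge c^d=\gamma$ for every negative $x$, and the expected error of $H$ is at most $2\theta$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta/3$. □

By Theorem 2, we cannot replace depth by size without restricting $\mathcal D$. A mild restriction is enough. For $\rho<1$, call $\mathcal D$ *$\rho$-dispersed* if, for every $j$, each term of width $j$ is satisfied with probability at most $\rho^j$. The uniform distribution is $\frac12$-dispersed. More generally, $\mathcal D$ is $\rho$-dispersed if no value of an attribute has probability above $\rho$ given the preceding attributes.

**Theorem 9** *Fix constants $c$ and $\rho<1$. For every decision tree $f$ of size at most $s$, every $\rho$-dispersed $\mathcal D$ and all $c$-smoothed rates, one can learn the UAV labels of $f$, and learn $f$ on total examples, in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$ using UAV-EX and TOTAL-EX. For the uniform distribution, UAV-EX alone suffices.*

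**Proof:** Let $\theta=\epsilon\delta/9$, and let $d$ be the least integer with $s\rho^d\le\theta$. Define $\gamma$, $k$ and $\epsilon'$ from $d$ as in the previous proof. Then $k=\mathrm{poly}(s/\theta)$.

Let $T$ be a term with variable set $V$. Given a mask that specifies $j$ attributes of $V$, the example $x^m$ is consistent with $T$ with probability at most $\rho^j$. Hence
$$\mathbf E\,C_T\le\prod_{i\in V}\big(p_i+(1-p_i)\rho\big)\le\big(1-c(1-\rho)\big)^{|V|}.$$
Let $w$ be the least integer with $s(1-c(1-\rho))^w\le\epsilon'/3$. Then $w=O(\log(s/\theta))$, and $\zeta\le\epsilon'/3$ for both $f$ and its complement. So Theorem 3, with accuracy $\epsilon'/3$, provides $h^-$ and $h^+$ as before in polynomial time. Define $G$ and $H$ in the same way.

The bound on the error of $G$ is unchanged. A negative $x$ with $\nu(x)<\gamma$ must reach a leaf of depth greater than $d$, which happens with probability at most $s\rho^d\le\theta$. So the expected error of $H$ is at most $3\theta=\epsilon\delta/3$, and Markov's inequality applies as before. □

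## 7 LEARNING DNF FORMULAS UNDER THE UNIFORM DISTRIBUTION

At constant rates a DNF formula may almost never give the label "−", even if half of the total examples are negative. Theorem 3 is then of no help. We show that rates of order $1/\log s$ are small enough to avoid this problem.

We use Håstad's switching lemma [16], in the form stated in [23, Section 4.4]. Let $g$ be a DNF formula of width at most $L$. Leave each variable free independently with probability $q$, and give the other variables uniform random values. Then the probability that the restricted function has no decision tree of depth less than $t$ is at most $(5qL)^t$.

**Theorem 10** *Let $\mathcal D$ be uniform, let $f$ be a DNF formula with at most $s$ terms, and let $L=\lceil\log_{4/3}(12s/\epsilon\delta)\rceil$. Suppose that the rates are $c$-smoothed and at most $1/(20L)$. Then $f$ can be learned on total examples from UAV-EX alone in time $\mathrm{poly}(n)\cdot c^{-O(L)}$. In particular, for rates uniform in $[1/(40L),1/(20L)]$ the time is*
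$$\mathrm{poly}(n)\cdot\Big(\frac{s}{\epsilon\delta}\Big)^{O(\log\log(s/\epsilon\delta))}.$$

**Proof:** Let $\theta=\epsilon\delta/12$, $q=1/(10L)$ and $t=\lceil\log_2(1/\theta)\rceil$. We first show that
$$\Pr_x\big[f(x)=-\text{ and }\nu(x)<\theta/2\big]\le4\theta. \tag{5}$$

Let $m'$ be a random mask with all rates equal to $q$. Call the pair $(x,m')$ *simple* if the restriction of $f$ by $x^{m'}$ has a decision tree of depth at most $t-1$. The probability that $x^{m'}$ is consistent with a term of width greater than $L$ is at most $s((1+q)/2)^L\le s(3/4)^L\le\theta$. Applying the switching lemma to the remaining terms, we see that the pair fails to be simple with probability at most $\theta+2^{-t}\le2\theta$. So, for all but a $4\theta$ fraction of the examples $x$, the pair is simple with probability at least $1/2$ over $m'$.

Fix such an $x$, and suppose that it is negative. Obtain $m$ from $m'$ by keeping each bit $m'_i=1$ independently with probability $p_i/q\le1/2$, and setting it to 0 otherwise. Then $m$ has rates $p$. If $(x,m')$ is simple, the path of $x$ in the small tree reads at most $t-1$ attributes. With probability at least $2^{-(t-1)}$ all of them are specified in $x^m$, and then $f(x^m)=-$. Thus $\nu(x)\ge2^{-t}\ge\theta/2$, which proves (5).

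Now set $\gamma=\theta/2$, $k=\lceil\gamma^{-1}\ln(1/\theta)\rceil$ and $\epsilon'=\theta/(2k)$. Let $w$ be the least integer with $s(3/4)^w\le\epsilon'/3$. Then $w=O(L)$ and $\zeta\le\epsilon'/3$. We generate the total examples ourselves and apply Theorem 3 with accuracy $\epsilon'/3$ and confidence parameter $\delta/2$. This gives $\mathbf E|h-N|\le\epsilon'$ in time $\mathrm{poly}(n)\cdot c^{-O(L)}$. By Lemma 7 and (5), the expected error of $H$ is at most $6\theta=\epsilon\delta/2$. Markov's inequality completes the proof. □

The algorithms of Theorems 3 and 10 never distinguish "+" from "?". The RUAV model of [13] assigns the label "−" to exactly the same examples as the UAV model. So both theorems also hold in the RUAV model, in which the teacher can compute every label in polynomial time.

## 8 CONCLUSION

We have shown that random unspecified attributes, together with the three-valued labels of the UAV model, make decision trees of logarithmic depth learnable in polynomial time under every distribution and without queries. Several questions remain.

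Our algorithm needs perturbed rates. Does Theorem 8 hold when all rates are equal? For Theorem 3 this would settle a long-standing problem. Suppose that $f$ is monotone, $\mathcal D$ is uniform and every rate is $1/2$. Then $\sigma$ is negative exactly when the total example $y$ obtained by replacing each "$*$" by 1 is negative, and $\sigma$ can be sampled given $y$. So we would learn monotone DNF formulas of logarithmic width from ordinary examples under a fixed product distribution.

We use total examples only to apply two different masks to the same $x$ in **HeavySets**. It would be interesting to know whether they can be avoided when $\mathcal D$ is unknown.

Finally, our bound for general DNF formulas is not polynomial. The loss comes from the small rates that are needed to make negative labels common. Theorem 2 shows that positive labels cannot replace them under arbitrary distributions, but they may do so under the uniform distribution. Are DNF formulas learnable in polynomial time from uniform UAV examples with smoothed constant rates?
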